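# Static Pricing for Tandem Queues: Sharp Guarantees for Every Load and Every Buffer Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study revenue maximization for a line of exponential servers with finite buffers and communication blocking. Suk and Wang (2017) showed that, under a light-load condition, a static price is asymptotically optimal as the first buffer $B_1$ grows. We remove the conditions on both the load and the buffer. The blocking probability of any line is at most that of an $M/M/1/(B_1+1)$ queue whose service rate is the capacity of the line. Below capacity, the same formula remains an upper bound when the load is replaced by the exact exponential decay rate. This gives a necessary and sufficient condition for the asymptotic optimality of static pricing. It also determines the exact worst-case ratio of static to dynamic revenue for lines with two or more stations: $\max\{2/3,(B_1+1)/(B_1+2)\}$ for regular demand, and $1/2$ for arbitrary demand.

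## 1. Introduction

Container terminals, production lines and multi-hop networks move each job through a fixed sequence of stations with limited room between them. A full station stops the one before it, so congestion spreads back to the entrance, where it costs the operator customers.

**Dynamic versus static pricing.** The operator can regulate entry through the price. A dynamic policy chooses the price from the vector of queue lengths, and the number of such vectors is exponential in the number of stations. A static policy posts one price. We ask how much long-run average revenue, or *gain*, is lost by doing so.

**The known guarantee.** Consider $J$ stations with service rates $\mu_1,\dots,\mu_J$ and arrival rate $\lambda$. Suk and Wang (2017, Theorem 1) assume

$$\rho:=\lambda\,(1/\mu_1+\dots+1/\mu_J)<1. \tag{1}$$

They show that a static price $a$, accepted at rate $\lambda_a$, earns at least $a\lambda_a(1-c\,p^{B_1-1})$ for all sufficiently large $B_1$, where $c>0$ and $p<1$ are constants. Their comparison system serves one customer at a time in the whole line. Condition (1) therefore becomes more restrictive with each added station. Three questions remain:

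- What holds for an arbitrary load and a given finite $B_1$?
- What is the true exponential rate, and can it be attained with an explicit constant?
- How large can the advantage of dynamic pricing be?

### 1.1. Our Contributions

Our answers are stated in terms of the *capacity* $\theta$, the throughput of the line when station 1 never runs out of work.

**A motivating example.** Take $J$ servers of rate 1, with $B_1=9$ and no other buffers. The saturated line is a totally asymmetric exclusion process, and $\theta=(J+1)/(4J-2)>1/4$ (Derrida et al. 1992). Condition (1) requires $\lambda<1/J$, so it covers a vanishing part of the capacity. Our results show that, for every $J$, a price accepted at rate $1/8$ loses at most one willing customer in 2047. For every $J$, every $\lambda$ and every regular demand, the best static price earns at least $10/11$ of the optimal gain.

**Summary of main contributions.**

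1. We bound the blocking probability by the $M/M/1/(B_1+1)$ formula for all loads, buffers and numbers of stations. The bound is an equality for one station. Below capacity it has the exact exponential order for every line (Theorem 1).
2. We find the limit of the ratio of static to dynamic gain as $B_1\to\infty$, and hence characterize asymptotic optimality (Corollary 2).
3. We find the exact worst-case ratio for each $B_1$ and each $J\ge2$, for both regular and arbitrary demand (Theorem 2).

### 1.2. Literature Review

**Revenue management for single-station queues.** Paschalidis and Tsitsiklis (2000) proved asymptotic optimality of static prices for large loss systems. Besbes et al. (2022) obtained non-asymptotic guarantees by averaging the arrival rate of a dynamic policy over the states that admit customers. We use their construction in Theorem 2. For one server and regular demand, Bergquist and Elmachtoub (2026) proved a revenue guarantee of $K/(K+1)$ when at most $K$ customers are admitted at a time.

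**Revenue management for a network of queues.** Wang et al. (2019) treat two stations, and Suk and Wang (2021), the journal successor of the 2017 paper, treat any number. Both establish asymptotic optimality as $B_1\to\infty$ when the arrival rate is either small or large, the latter with approximately exponential convergence. Both report numerical instances where static pricing performs poorly. Our comparison with these two papers rests on their announced results, not their full texts. Elmachtoub and Shi (2026) prove tight guarantees for vehicle sharing networks, which have product-form stationary distributions under static prices. The demand curve in our worst-case examples has the same form as theirs.

**Bounds for lines with blocking.** Van Dijk and Lamond (1988) bound such lines by product-form modifications, and Kumar et al. (1998) by stationary drift identities. Replacing part of a line by one equivalent server is a standard approximation (de Koster 1987). Liu and Buzacott (1993) relate decomposition methods to throughput bounds. Closest to our comparison, Shanthikumar and Jafari (1994) prove that a decomposition gives a lower bound for a saturated line of three exponential servers, which corresponds to $J=2$ here. The eigenvalue equation that we use for the decay rate is classical (Neuts 1981).

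**Positioning.** Lines with blocking generally have no product form, so the arguments behind the non-asymptotic pricing guarantees above do not carry over. Our main tool is an inequality for the work done by a subset of the servers (Proposition 3). To our knowledge, this inequality, the resulting bound for lines of any length, and the worst-case ratios for such lines are new.

### 1.3. Outline of This Paper

Section 2 sets up the model and Section 3 states the results. Section 4 compares the bound with exact values. Section 5 proves the two theorems and Section 6 concludes. Supporting proofs follow the references.

## 2. Systems Description and MDP Formulation

### 2.1. Notation

We write $\mathbf e_j$ for a unit vector and $\mathbf 1$ for the all-ones vector. Inequalities between vectors and the minimum $\wedge$ are coordinatewise. For an integer $K\ge1$ and $r,x,y>0$, let

$$\ell_K(r):=\frac{r^K}{1+r+\dots+r^K},\qquad M_K(x,y):=x\bigl(1-\ell_K(x/y)\bigr).$$

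These are the blocking probability and the throughput of an $M/M/1/K$ queue. The function $\ell_K$ is increasing, with $\ell_K\le\ell_1$ and $\ell_K(1)=1/(K+1)$. The function $M_K$ is symmetric and increasing in each argument. It follows that

$$M_K(x,y)\ge\frac{K}{K+1}\min\{x,y\},\qquad M_K(x,y)\ge\frac{xy}{x+y}. \tag{2}$$

### 2.2. The Tandem Queueing System

**System.** The model is that of Suk and Wang (2017). Station $j\in\{1,\dots,J\}$ has one exponential server of rate $\mu_j>0$ and $B_j\ge0$ waiting places. Put $K_j:=B_j+1$ and $K:=K_1$. The state is $\mathbf s=(s_1,\dots,s_J)$, where $0\le s_j\le K_j$ counts the customers at station $j$.

**Arrivals.** Customers arrive in a Poisson stream of rate $\lambda$, with independent reservation prices of distribution $F$. Under a price $a$ from the set $\mathcal A\subset\mathbb R_+$, they enter at rate $\lambda_a:=\lambda(1-F(a-))$ while $s_1<K$. All other customers are lost.

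**Blocking rule.** Server $j$ works exactly when $s_j>0$ and, if $j<J$, also $s_{j+1}<K_{j+1}$.

**Assumptions.** We assume $\lambda_a>0$ for all $a\in\mathcal A$, and $0<\sup_a a\lambda_a<\infty$. We do not assume (1). Demand is *regular* if the rates $\lambda_a$, $a\in\mathcal A$, fill an interval and $a\lambda_a=R(\lambda_a)$ for a concave function $R$.

### 2.3. Policies and Performance Metric

A policy $\pi$ assigns a price to each state. It yields an irreducible finite Markov chain, whose stationary distribution we denote by $\eta^\pi$. Let $q_a$ be the stationary probability that $s_1<K$ and the price is $a$. The gain and the throughput are

$$g^\pi=\sum_a q_a\,a\lambda_a,\qquad \tau^\pi=\sum_a q_a\lambda_a. \tag{3}$$

### 2.4. The MDP Model and an Upper Bound

The value of the Markov decision process (MDP) is $g^*:=\sup_\pi g^\pi$.

In the *saturated line*, station 1 has an unlimited supply of customers. Its state $(s_2,\dots,s_J)$ is an irreducible chain with generator $\mathbf Q_0+\mathbf Q_1$, where $\mathbf Q_1\ge0$ contains the rates of service completions at station 1. For $J=1$ we take $\mathbf Q_0=-\mu_1$ and $\mathbf Q_1=\mu_1$. The capacity $\theta\le\mu_1$ is the stationary rate of these completions. It does not depend on $B_1$. Define

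$$\bar g:=\sup\Bigl\{\sum_a q_a\,a\lambda_a:\ q\ge0\text{ finitely supported},\ \sum_a q_a\le1,\ \sum_a q_a\lambda_a\le\theta\Bigr\}.$$

**Proposition 1.** *Every policy satisfies $\tau^\pi\le\theta$ and $g^\pi\le\bar g$.*

*Proof.* The first inequality is standard, and we derive it in (11) below. It makes the weights in (3) feasible for $\bar g$. ∎

## 3. Main Results

### 3.1. Static Policies

The static policy $\pi_a$ quotes $a$ in every state. Put

$$g^*_{\mathsf S}:=\sup_a g^{\pi_a},\qquad \bar g_{\mathsf S}:=\sup_a\, a\min\{\lambda_a,\theta\}.$$

When willing customers arrive at a constant rate $x$, let $\beta(x)$ be the stationary probability that $s_1=K$, and let $\tau(x):=x(1-\beta(x))$. Then $g^{\pi_a}=a\,\tau(\lambda_a)$.

For $0<p<1$, let $\Lambda(p)$ be the Perron eigenvalue of $\mathbf Q_0+p\,\mathbf Q_1$, that is, its eigenvalue of largest real part. Set $\theta(p):=-\Lambda(p)/(1-p)$ and $\theta(1):=\theta$.

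**Definition 1 (Effective load).** For $0<x<\theta$, the effective load $p_x$ is the solution in $(0,1)$ of $p\,\theta(p)=x$. For $x\ge\theta$, it is $p_x:=x/\theta$.

Section 5.2 shows that this solution exists and is unique. It does not depend on $B_1$.

### 3.2. Sharp Bounds and Asymptotic Optimality of Static Policies

**Theorem 1.** *Consider any number of stations, any service rates and any buffer sizes.*

*(i) For every $x>0$, we have $p_x\le x/\theta$ and*

$$\beta(x)\ \le\ \ell_{B_1+1}(p_x)\ \le\ \ell_{B_1+1}(x/\theta).$$

*Consequently, every static policy satisfies*

$$g^{\pi_a}\ \ge\ a\lambda_a\bigl(1-\ell_{B_1+1}(p_{\lambda_a})\bigr)\ \ge\ a\,M_{B_1+1}(\lambda_a,\theta).$$

*All these inequalities are equalities when $J=1$.*

*(ii) If $x<\theta$, there is a constant $c>0$, independent of $B_1$, such that*

$$c\,p_x^{\,B_1+1}\ \le\ \beta(x)\ \le\ p_x^{\,B_1+1}\qquad\text{for all }B_1\ge0.$$

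*Proof.* See Section 5.2.

The theorem also bounds $\theta$ itself, so it can be applied without solving a large Markov chain.

**Corollary 1.** *Let $\underline\theta_J:=\mu_J$ and $\underline\theta_j:=M_{K_{j+1}}(\mu_j,\underline\theta_{j+1})$ for $j<J$. Then*

$$\theta\ \ge\ \underline\theta_1\ \ge\ (1/\mu_1+\dots+1/\mu_J)^{-1}.$$

*In particular, under (1), $g^{\pi_a}\ge a\lambda_a(1-\rho^{B_1+1})$ for every $B_1\ge0$.*

*Proof.* Let $\theta_j$ be the capacity of the subline $j,\dots,J$. A saturated station $j$ feeds the subline $j+1,\dots,J$ at rate $\mu_j$ whenever station $j+1$ has room. Theorem 1 therefore gives $\theta_j\ge M_{K_{j+1}}(\mu_j,\theta_{j+1})$, and induction gives $\theta_j\ge\underline\theta_j$. By (2), $1/\underline\theta_j\le1/\mu_j+1/\underline\theta_{j+1}$. This proves the displayed inequalities, and they imply $\lambda_a/\theta\le\rho$. ∎

**Corollary 2.** *For every line and every demand,*

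$$\frac{K}{K+1}\,\bar g\le g^*\le\bar g,\qquad \frac{K}{K+1}\,\bar g_{\mathsf S}\le g^*_{\mathsf S}\le\bar g_{\mathsf S}.$$

*Hence $g^*_{\mathsf S}/g^*\to\bar g_{\mathsf S}/\bar g$ as $B_1\to\infty$, and static pricing is asymptotically optimal if and only if $\bar g_{\mathsf S}=\bar g$. If a price $a$ satisfies $a\min\{\lambda_a,\theta\}=\bar g$, then for every $B_1$,*

$$\frac{g^{\pi_a}}{g^*}\ \ge\ \begin{cases}1-\ell_K(p_{\lambda_a})&\text{if }\lambda_a\le\theta,\\ 1-\ell_K(\theta/\lambda_a)&\text{if }\lambda_a>\theta.\end{cases} \tag{4}$$

*Proof.* Theorem 1, Proposition 1 and (2) give

$$\frac{K}{K+1}\min\{x,\theta\}\ \le\ \tau(x)\ \le\ \min\{x,\theta\}. \tag{5}$$

This proves the bounds on $g^*_{\mathsf S}$.

Next take a nonzero $q$ that is feasible for $\bar g$, and put $|q|:=\sum_a q_a$ and $y:=\sum_a q_a\lambda_a$. Offer each customer an independent price drawn from $q/|q|$. Willing customers then arrive at rate $y/|q|\ge y$, and their mean payment is $\sum_a q_a a\lambda_a/y$. Since $y\le\theta$, (5) shows that the gain is at least $\frac{K}{K+1}\sum_a q_a a\lambda_a$. A unichain MDP with finitely many states and actions has an optimal deterministic stationary policy (Puterman 1994, Section 8.4, applied after uniformization). So $g^*$ is at least this large.

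Finally, (4) follows from Theorem 1, the symmetry of $M_K$ and $g^*\le\bar g$. ∎

**Insights.** The simple price of Suk and Wang (2017), a maximizer $a_*$ of $a\lambda_a$, satisfies the hypothesis of (4) whenever $\lambda_{a_*}\le\theta$. The highest available price satisfies it whenever its acceptance rate is at least $\theta$. Thus (4) covers small and large arrival rates with explicit errors, and the criterion $\bar g_{\mathsf S}=\bar g$ decides all rates in between.

### 3.3. Worst-Case Performance of Static Policies

**Theorem 2.** *Fix $J\ge2$ and $B_1\ge0$. With infima taken over all service rates, downstream buffers and demands $(\lambda,F,\mathcal A)$ of the indicated class,*

$$\inf_{\text{regular demand}}\frac{g^*_{\mathsf S}}{g^*}=\max\Bigl\{\frac23,\ \frac{B_1+1}{B_1+2}\Bigr\},\qquad \inf_{\text{all demand}}\frac{g^*_{\mathsf S}}{g^*}=\frac12.$$

*Both values are also lower bounds when $J=1$.*

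*Proof.* See Section 5.3.

**Insights.** Under regular demand, 18 waiting places at the entrance secure 95% of the optimal gain, however long or heavily loaded the line is. No smaller buffer does so for all lines. Without regularity, dynamic pricing can come arbitrarily close to doubling the gain at any buffer size, but it can never do more.

## 4. Numerical Illustration

Take $J=2$, $\mu_1=\mu_2=1$ and $B_2=0$. Then $\theta=1/2$ and $\theta(p)=1/(1+\sqrt p)$. Let $\alpha_n$ and $\alpha_n'$ be the unnormalized stationary weights of $(n,0)$ and $(n,1)$, with $\alpha_0=1$ and $\alpha'_{-1}=0$. The balance equations give

$$\alpha_n'=x(\alpha_n+\alpha'_{n-1}),\quad \alpha_{n+1}=x(\alpha_n+\alpha'_n)\quad(n<K),\qquad \alpha'_K=x\alpha'_{K-1}.$$

The table lists $\beta(x)$, with the bound $\ell_K(p_x)$ in parentheses. The last two columns lie outside condition (1).

| $B_1$ | $x=1/6,\ p_x=1/4$ | $x=1/2,\ p_x=1$ | $x=1,\ p_x=2$ |
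|---|---|---|---|
| 0 | 0.1600 (0.2000) | 0.4000 (0.5000) | 0.6000 (0.6667) |
| 1 | 0.0356 (0.0476) | 0.2581 (0.3333) | 0.5333 (0.5714) |
| 3 | 0.0021 (0.0029) | 0.1526 (0.2000) | 0.5046 (0.5161) |

## 5. Proofs of the Main Theorems

We measure the progress of the saturated line by a potential function. We then evaluate this potential on the real system with its $n$ most recent customers removed. The resulting drift inequalities have the form of the balance equations of a single queue.

### 5.1. A Potential for the Saturated Line

We describe the saturated line by cumulative service counts, as in the min-plus theory of event graphs (Baccelli et al. 1992). Let

$$\mathcal D:=\{\mathbf d\in\mathbb Z^J:\ 0\le d_{j-1}-d_j\le K_j\text{ for }2\le j\le J\},$$

where $d_{j-1}-d_j$ is the number of customers at station $j$. This set is closed under $\wedge$ and under adding integer multiples of $\mathbf 1$.

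Let $T_j$ replace $d_j$ by $\min\{d_j+1,\ d_{j-1},\ d_{j+1}+K_{j+1}\}$, omitting terms with index $0$ or $J+1$. If $\mathbf d+\mathbf e_j\in\mathcal D$, then $T_j\mathbf d=\mathbf d+\mathbf e_j$ and we call $j$ *enabled* at $\mathbf d$. Otherwise $T_j\mathbf d=\mathbf d$. The formula shows that $T_j$ is order preserving and that

$$T_j(\mathbf d+\mathbf 1)=T_j\mathbf d+\mathbf 1,\qquad T_j(\mathbf u\wedge\mathbf v)=T_j\mathbf u\wedge T_j\mathbf v. \tag{6}$$

The generator of the saturated line is $\mathcal Lf(\mathbf d):=\sum_j\mu_j[f(T_j\mathbf d)-f(\mathbf d)]$.

**Proposition 2.** *For each $p\in(0,1]$ there is a nondecreasing function $H=H_p$ on $\mathcal D$ such that $h:=1-(1-p)H$ is positive and*

$$H(\mathbf 0)=0,\qquad H(\mathbf d+\mathbf 1)=1+pH(\mathbf d),\qquad \mathcal LH=\theta(p)\,h. \tag{7}$$

*Moreover, $\theta\le\theta(p)\le\mu_1$.*

*Proof.* See Section EC.1.

By (7), $\mathcal LH(\mathbf d)=\theta(p)[H(\mathbf d+\mathbf 1)-H(\mathbf d)]$. So the servers, working separately, raise $H$ exactly as fast as if they all moved together at rate $\theta(p)$. The next result shows that any subset of servers that could move together is at least that fast.

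**Proposition 3.** *If $\mathbf u,\mathbf v\in\mathcal D$ and $\mathbf u\le\mathbf v\le\mathbf u+\mathbf 1$, then*

$$\sum_j\mu_j\bigl[H(T_j\mathbf u\wedge\mathbf v)-H(\mathbf u)\bigr]\ \ge\ \theta(p)\bigl[H(\mathbf v)-H(\mathbf u)\bigr].$$

*Proof.* See Section EC.2.

This inequality was suggested by the correspondence between competition interfaces and second-class particles (Ferrari and Pimentel 2005). Our proof does not use that correspondence.

### 5.2. Proof of Theorem 1

Below, $\mathbb P$ and $\mathbb E$ refer to the stationary distribution of the real system. For a state $\mathbf s$, define $\mathbf d\in\mathcal D$ by $d_j:=-(s_1+\dots+s_j)$. For $n\ge-1$, set

$$\mathbf d^n:=(\mathbf d+n\mathbf 1)\wedge\mathbf 0,\qquad w_n(\mathbf s):=-H(\mathbf d^n).$$

For $n\ge0$, the vector $\mathbf d^n$ describes the system with its $n$ most recent customers removed. We have $w_n=0$ for $n\ge N:=\sum_jK_j$. Also $\mathbf d^0=\mathbf d$ and $\mathbf d^{-1}=\mathbf d-\mathbf 1$, so (7) gives

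$$p\,w_{-1}=1+w_0. \tag{8}$$

**Drift inequalities.** Fix $n\ge0$. An admission changes $\mathbf d$ to $\mathbf d-\mathbf 1$, and hence $\mathbf d^n$ to $\mathbf d^{n-1}$.

At rate $\mu_j$, the vector $\mathbf d$ changes to $T_j\mathbf d\wedge\mathbf 0$. The minimum with $\mathbf 0$ stops server 1 when $s_1=0$. This changes $\mathbf d^n$ to

$$T_j(\mathbf d+n\mathbf 1)\wedge\mathbf 0=T_j\mathbf d^n\wedge\mathbf 0=T_j\mathbf d^n\wedge\mathbf d^{n+1}. \tag{9}$$

The first equality uses (6) and $T_j\mathbf 0\ge\mathbf 0$. The second uses $T_j\mathbf d^n\le\mathbf d^n+\mathbf 1$ and $\mathbf d^{n+1}=(\mathbf d^n+\mathbf 1)\wedge\mathbf 0$.

Apply Proposition 3 to the pair $(\mathbf d^n,\mathbf d^{n+1})$. It shows that services reduce $w_n$ at rate at least $\theta(p)(w_n-w_{n+1})$. The stationary mean drift of $w_n$ is zero. Therefore, for a constant arrival rate $x$,

$$\theta(p)\,\mathbb E[w_n-w_{n+1}]\ \le\ x\,\mathbb E[w_{n-1}-w_n;\ s_1<K],\qquad n\ge0. \tag{10}$$

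Now take $p=1$, $n=0$ and any policy $\pi$. Each admission raises $w_0$ by one, by (8). Services reduce $w_0$ at rate $\sum_j\mu_j[H(T_j\mathbf d\wedge\mathbf 0)-H(\mathbf d)]$. This rate lies in $[0,\theta]$ and equals $\theta$ when $s_1>0$. Hence

$$\theta\,\mathbb P(s_1>0)\ \le\ \tau^\pi\ \le\ \theta. \tag{11}$$

**The bound at every load.** Take $p=1$. Put $r:=x/\theta$, $\delta_n:=w_{n-1}-w_n\ge0$ and $m_n:=\mathbb E\delta_n$. If $s_1\ge n$, then $\mathbf d^n=\mathbf d^{n-1}+\mathbf 1$ and so $\delta_n=1$. Thus $m_0=1$, and (10) becomes

$$m_{n+1}\le r\,(m_n-\beta(x)),\qquad 0\le n\le K. \tag{12}$$

Iterating gives

$$0\le m_{K+1}\le r^{K+1}-\beta(x)\,(r+\dots+r^{K+1}).$$

So $\beta(x)\le\ell_K(x/\theta)$ for every $x>0$. This proves the inequalities in (i) for $x\ge\theta$.

**The bound below capacity.** Let $x<\theta$. The function $p\,\theta(p)$ is continuous on $(0,1)$ and lies between $p\theta$ and $p\mu_1$. Hence $p\,\theta(p)=x$ has a solution in $[x/\mu_1,\,x/\theta]$.

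Let $p$ be any solution in $(0,1)$. Sum (10) over $n\ge0$ and use (8):

$$\theta(p)\,\mathbb Ew_0\ \le\ x\,\mathbb E[w_{-1};\ s_1<K]\ =\ \theta(p)\,\mathbb E[1+w_0;\ s_1<K].$$

This rearranges to $\mathbb E[1+w_0;\ s_1=K]\le1$. When $s_1=K$ we have $\mathbf d\le-K\mathbf 1$, so by (7),

$$1+w_0\ \ge\ 1-H(-K\mathbf 1)\ =\ 1+p^{-1}+\dots+p^{-K}.$$

Therefore $\beta(x)\le\ell_K(p)\le p^K$.

**The matching lower bound.** Keep this $p$, and let $\gamma:=(1-p)\theta(p)=x(1/p-1)$. By (7), $\mathcal Lh=-\gamma h$ and $h(\mathbf d-\mathbf 1)=h(\mathbf d)/p$. The drift of $h(\mathbf d)$ in the real system is therefore

$$-\gamma\,h(\mathbf d)\,\mathbb I_{\{s_1=K\}}+\mu_1\bigl[h(\mathbf d)-h(T_1\mathbf d)\bigr]\mathbb I_{\{s_1=0\}}.$$

The second term is nonnegative because $h$ is nonincreasing. At $\mathbf s=\mathbf 0$ it equals $-\mathcal Lh(\mathbf 0)=\gamma$, since only server 1 is enabled at $\mathbf d=\mathbf 0$. Also $h(\mathbf d)\le h(-N\mathbf 1)=p^{-N}$. The mean drift is zero, so

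$$\beta(x)\ \ge\ \mathbb P(\mathbf s=\mathbf 0)\;p^{K_2+\dots+K_J}\;p^K.$$

It remains to bound $\mathbb P(\mathbf s=\mathbf 0)$ below independently of $K$. By (11), $\mathbb P(s_1=0)\ge1-x/\theta$. There are $\prod_{j\ge2}(K_j+1)$ states with $s_1=0$, and each leads to $\mathbf 0$ in at most $k:=J\sum_{j\ge2}K_j$ service completions. If one completion leads from $\mathbf s$ to $\mathbf s'$, the balance equation at $\mathbf s'$ gives $\eta(\mathbf s')\ge\kappa\,\eta(\mathbf s)$, where $\kappa:=\min_j\mu_j/(x+\sum_j\mu_j)$. Thus

$$\mathbb P(\mathbf s=\mathbf 0)\ \ge\ \frac{(1-x/\theta)\,\kappa^k}{\prod_{j\ge2}(K_j+1)}.$$

The two bounds show that every solution $p$ equals $\lim_{K\to\infty}\beta(x)^{1/K}$. So the solution is unique, it is at most $x/\theta$, and (ii) holds. For $J=1$, we have $\theta(p)=\mu_1$ and the system is an $M/M/1/K$ queue, which gives the equalities in (i). ∎

### 5.3. Proof of Theorem 2

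The case $B_1=0$ needs one further estimate.

**Proposition 4.** *Let $B_1=0$ and $\nu:=(1/x+1/\mu_1)^{-1}$. Then $\tau(x)\ge\frac23\min\{\theta,\nu\}$.*

*Proof.* See Section EC.3.

Fix a policy $\pi$, with weights $q_a$ as in (3), and let $|q|:=\sum_aq_a=\mathbb P(s_1<K)$.

**Arbitrary demand.** By Theorem 1 and (2), $a\lambda_a\le g^*_{\mathsf S}\,(1+\lambda_a/\theta)$ for every price $a$. Multiply by $q_a$ and sum:

$$g^\pi\ \le\ g^*_{\mathsf S}\,\bigl(|q|+\tau^\pi/\theta\bigr)\ \le\ 2g^*_{\mathsf S}.$$

**Regular demand.** Following Besbes et al. (2022), let $x:=\tau^\pi/|q|$. This is an average of available rates, so $x=\lambda_a$ for some $a\in\mathcal A$. Jensen's inequality gives $g^\pi\le|q|R(x)=a\tau^\pi$. Since $\tau^\pi\le\min\{x,\theta\}$, (5) yields

$$g^*_{\mathsf S}\ \ge\ a\,\tau(x)\ \ge\ \frac K{K+1}\,a\tau^\pi\ \ge\ \frac K{K+1}\,g^\pi.$$

If $B_1=0$, server 1 works only when station 1 is full, so $\tau^\pi\le\mu_1(1-|q|)$. Then

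$$\frac1{\tau^\pi}=\frac{|q|}{\tau^\pi}+\frac{1-|q|}{\tau^\pi}\ \ge\ \frac1x+\frac1{\mu_1}.$$

Thus $\tau^\pi\le\min\{\theta,\nu\}$, and Proposition 4 gives $g^*_{\mathsf S}\ge\frac23g^\pi$.

Section EC.4 constructs instances that approach all these bounds. ∎

## 6. Concluding Comments

An exponential tandem line loses no more customers than a single exponential server with the same capacity and the same entrance buffer. This comparison replaces the light-load asymptotic theorem of Suk and Wang (2017) by a bound valid for all parameters. It also determines the largest possible advantage of dynamic pricing.

We identify the exact exponent only below capacity, and only for the blocking probability. The gap between static and dynamic gains can be smaller, and it is zero when only one price is available. The proofs use exponential service times, and they do not cover holding costs.

# Supporting Proofs

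## EC.1. Proof of Proposition 2

**Construction.** Write $\mathbf y(\mathbf d):=(d_1-d_2,\dots,d_{J-1}-d_J)$ for the state of the saturated line.

For $p=1$, the Poisson equation $(\mathbf Q_0+\mathbf Q_1)\phi=\theta\mathbf 1-\mathbf Q_1\mathbf 1$ has a solution, because its right side has stationary mean zero. Normalize it by $\phi(\mathbf 0)=0$ and set $H(\mathbf d):=d_1+\phi(\mathbf y(\mathbf d))$.

For $p<1$, let $\phi>0$ be the right Perron vector of $\mathbf Q_0+p\mathbf Q_1$ with $\phi(\mathbf 0)=1$. The function $h(\mathbf d):=p^{d_1}\phi(\mathbf y(\mathbf d))$ satisfies $\mathcal Lh=\Lambda(p)h$. Set $H:=(1-h)/(1-p)$.

In both cases (7) holds. With $\gamma:=(1-p)\theta(p)$, it implies

$$\mathcal LH=\theta(p)-\gamma H,\quad \mathcal Lh=-\gamma h,\quad h(\mathbf d+\mathbf 1)=p\,h(\mathbf d),\quad H(\mathbf d+\mathbf 1)-H(\mathbf d)=h(\mathbf d). \tag{13}$$

**A minimum principle.** Let $\mathcal P:=\{(\mathbf u,\mathbf v)\in\mathcal D^2:\ \mathbf u\le\mathbf v\le\mathbf u+\mathbf 1\}$. Applying the same $T_i$ to both components preserves $\mathcal P$. For a function $\psi$ on $\mathcal P$, put

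$$\mathcal L_2\psi(\mathbf u,\mathbf v):=\sum_i\mu_i\bigl[\psi(T_i\mathbf u,T_i\mathbf v)-\psi(\mathbf u,\mathbf v)\bigr].$$

**Lemma EC.1.** *Suppose that*

- *$\psi(\mathbf u+\mathbf 1,\mathbf v+\mathbf 1)=p\,\psi(\mathbf u,\mathbf v)$ on $\mathcal P$;*
- *$\mathcal L_2\psi\le-\gamma\psi$ on $\mathcal P$;*
- *$\psi(\mathbf u,\mathbf v)\ge0$ whenever $\mathbf v-\mathbf u\in\{\mathbf 0,\mathbf 1\}$.*

*Then $\psi\ge0$ on $\mathcal P$.*

*Proof.* The ratio $\psi(\mathbf u,\mathbf v)/h(\mathbf u)$ is unchanged when $\mathbf 1$ is added to both components. It therefore takes finitely many values. Let $b$ be the least, and put $\chi(\mathbf u,\mathbf v):=\psi(\mathbf u,\mathbf v)-b\,h(\mathbf u)$.

Then $\chi\ge0$, $\chi$ has a zero, and $\mathcal L_2\chi\le-\gamma\chi$ by (13). At a zero this inequality reads $\sum_i\mu_i\chi(T_i\mathbf u,T_i\mathbf v)\le0$. So every $T_i$ maps zeros to zeros.

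The maps $T_2,\dots,T_J$ leave the first coordinate unchanged and fix all multiples of $\mathbf 1$. A suitable finite sequence of them empties stations $2,\dots,J$ in both components, since the last occupied station is always enabled. This turns a zero $(\mathbf u,\mathbf v)$ into the zero $(u_1\mathbf 1,v_1\mathbf 1)$. There $b\,h=\psi\ge0$, so $b\ge0$. ∎

**Monotonicity.** By (13), the function $\psi_0(\mathbf u,\mathbf v):=H(\mathbf v)-H(\mathbf u)$ satisfies $\mathcal L_2\psi_0=-\gamma\psi_0$ and the other hypotheses of Lemma EC.1. Hence $\psi_0\ge0$ on $\mathcal P$. Any $\mathbf u\le\mathbf v$ in $\mathcal D$ are joined by the chain $(\mathbf u+k\mathbf 1)\wedge\mathbf v$, $k\ge0$, whose consecutive terms form pairs in $\mathcal P$. So $H$ is nondecreasing.

**Bounds on $\theta(p)$.** First,

$$\theta(p)=\mathcal LH(\mathbf 0)=\mu_1H(\mathbf e_1)\le\mu_1H(\mathbf 1)=\mu_1.$$

For the lower bound, let $p<1$ and $f:=p^{H_1}$. Each increment $H_1(T_j\mathbf d)-H_1(\mathbf d)$ lies in $[0,1]$, and $p^z-1\le-(1-p)z$ on that interval. Since $\mathcal LH_1=\theta$, we get $\mathcal Lf\le-(1-p)\theta f$.

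We can write $f(\mathbf d)=p^{d_1}\varphi(\mathbf y(\mathbf d))$ with $\varphi>0$. The last inequality then says $(\mathbf Q_0+p\mathbf Q_1)\varphi\le-(1-p)\theta\varphi$. Multiplying by the positive left Perron vector gives $\Lambda(p)\le-(1-p)\theta$, that is, $\theta(p)\ge\theta$. ∎

## EC.2. Proof of Proposition 3

Let

$$W(\mathbf u,\mathbf v):=\sum_j\mu_j\bigl[H(T_j\mathbf u\wedge\mathbf v)-H(\mathbf u)\bigr],\qquad \psi:=W-\theta(p)\,\psi_0.$$

By (6) and (7), adding $\mathbf 1$ to both arguments multiplies $\psi$ by $p$. Clearly $\psi(\mathbf u,\mathbf u)=0$. Also $\psi(\mathbf u,\mathbf u+\mathbf 1)=\mathcal LH(\mathbf u)-\theta(p)h(\mathbf u)=0$. Since $\mathcal L_2\psi_0=-\gamma\psi_0$, Lemma EC.1 reduces the proposition to

$$\mathcal L_2W\le-\gamma W. \tag{14}$$

By definition,

$$\mathcal L_2W(\mathbf u,\mathbf v)=\sum_{i,j}\mu_i\mu_j\bigl[H(T_jT_i\mathbf u\wedge T_i\mathbf v)-H(T_j\mathbf u\wedge\mathbf v)\bigr]-\sum_j\mu_j\,\mathcal LH(\mathbf u).$$

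By (6),

$$\mathcal LH(T_j\mathbf u\wedge\mathbf v)=\sum_i\mu_i\bigl[H(T_iT_j\mathbf u\wedge T_i\mathbf v)-H(T_j\mathbf u\wedge\mathbf v)\bigr].$$

By (13), $\sum_j\mu_j[\mathcal LH(T_j\mathbf u\wedge\mathbf v)-\mathcal LH(\mathbf u)]=-\gamma W(\mathbf u,\mathbf v)$. Combining these three identities gives

$$\mathcal L_2W+\gamma W=\sum_{i,j}\mu_i\mu_j\,C_{ij},\qquad C_{ij}:=H(T_jT_i\mathbf u\wedge T_i\mathbf v)-H(T_iT_j\mathbf u\wedge T_i\mathbf v).$$

It suffices to show that $C_{ij}+C_{ji}\le0$ for all $i,j$.

If $T_iT_j\mathbf u=T_jT_i\mathbf u$, both terms vanish. A move by one server never disables another. So the two orders can differ only if one server, say $i$, is enabled at $\mathbf u$, while $j$ becomes enabled only after $i$ moves. In that case one of the constraints defining $\mathcal D$ has the form $d_j\le d_i+k$ and holds with equality at $\mathbf u$. Put

$$\mathbf z:=T_iT_j\mathbf u=\mathbf u+\mathbf e_i,\qquad \mathbf z':=T_jT_i\mathbf u=\mathbf u+\mathbf e_i+\mathbf e_j.$$

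Then

$$C_{ij}=H(\mathbf z'\wedge T_i\mathbf v)-H(\mathbf z\wedge T_i\mathbf v),\qquad C_{ji}=H(\mathbf z\wedge T_j\mathbf v)-H(\mathbf z'\wedge T_j\mathbf v).$$

*Case 1: $v_i=u_i$.* The constraint gives $v_j\le v_i+k=u_j$. Hence $(T_i\mathbf v)_j=u_j$ and $\mathbf z'\wedge T_i\mathbf v=\mathbf z\wedge T_i\mathbf v$. So $C_{ij}=0$, while $C_{ji}\le0$ because $H$ is nondecreasing.

*Case 2: $v_i=u_i+1$.* Now $\mathbf v\ge\mathbf z$, so $T_j\mathbf v\ge T_j\mathbf z=\mathbf z'$ and $C_{ji}=H(\mathbf z)-H(\mathbf z')$. Also $T_i\mathbf v\ge\mathbf z$, so $C_{ij}\le H(\mathbf z')-H(\mathbf z)$.

In both cases $C_{ij}+C_{ji}\le0$, which proves (14). ∎

## EC.3. Proof of Proposition 4

We use the notation of (12), with $K=1$, $p=1$ and $\tau:=\tau(x)$. The cases $n=0$ and $n=1$ give $m_1\le\tau/\theta$ and

$$\theta m_2\ \le\ x\,(m_1-\beta(x))\ \le\ \tau-x(1-\tau/\theta). \tag{15}$$

We claim that

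$$m_2\ \ge\ (1-\theta/\mu_1)(1-\tau/\nu). \tag{16}$$

For $J=1$ the right side is zero, so let $J\ge2$. In a state with $s_1=1$ and $s_2\ge1$, we have $\mathbf d^2=\mathbf d^1+\mathbf 1-\mathbf e_1$, and hence $T_1\mathbf d^2=\mathbf d^1+\mathbf 1$. Since $\mathcal LH=\theta$ is a sum of nonnegative terms,

$$\delta_2=1-\bigl[H(T_1\mathbf d^2)-H(\mathbf d^2)\bigr]\ \ge\ 1-\theta/\mu_1.$$

Next, $\mathbb P(s_1=1)=1-\tau/x$. Server 1 works whenever $s_1=1$ and $s_2=0$, so that event has probability at most $\tau/\mu_1$. Therefore $\mathbb P(s_1=1,\ s_2\ge1)\ge1-\tau/\nu$, which proves (16).

Together, (15) and (16) give

$$\tau\ \ge\ x(1-\tau/\theta)+\theta(1-\theta/\mu_1)(1-\tau/\nu).$$

Rescale time so that $\min\{\theta,\nu\}=1$. Put $t:=1/\theta$ and $b:=1/\mu_1$, so that $b\le t\le1$. From $1/x+b\le1$ we get $x\ge1+b$. If $\tau<2/3$, the last display yields

$$3\tau\ \ge\ (1+b)(3-2t)+\frac{t-b}{t^2}\ \ge\ (3-2t+b)+(t-b)\ =\ 3-t\ \ge\ 2,$$

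a contradiction. ∎

## EC.4. Tightness in Theorem 2

**Demand.** Fix $0<\varepsilon<1$. Let $\lambda=1/\varepsilon$ and $F(a)=1-\varepsilon/(a-1)$ for $a\ge1+\varepsilon$. Then $\lambda_a=1/(a-1)$ and $a\lambda_a=1+\lambda_a$. We use two price sets:

$$\mathcal A_1:=[1+\varepsilon,\ 1+1/\varepsilon],\qquad \mathcal A_2:=\{1+\varepsilon,\ 1+1/\varepsilon\}.$$

The first gives regular demand, with rates filling $[\varepsilon,1/\varepsilon]$.

**One station with $K\ge2$.** Let $\mu_1=1$. Quote $1+\varepsilon$ when the system is empty and $1+1/\varepsilon$ otherwise. The stationary weights of the states $0,1,\dots,K$ are $\varepsilon,1,\varepsilon,\dots,\varepsilon^{K-1}$. Counting only the revenue from states 0 and 1, we find for both price sets that

$$g^*\ \ge\ \frac{2(1+\varepsilon)}{1+K\varepsilon}.$$

A static price with acceptance rate $x$ earns

$$(1+x)\bigl(1-\ell_K(x)\bigr)=2-\frac{1+x^K}{1+x+\dots+x^K}\ \le\ \frac{2K}{K+1}.$$

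The inequality follows by summing $x^i+x^{K-i}\le1+x^K$ over $0\le i\le K$.

Under $\mathcal A_2$, each static price earns at most $1+\varepsilon$. For the low price this holds because throughput is at most 1. For the high price it holds because $a\lambda_a=1+\varepsilon$.

As $\varepsilon\to0$, the resulting upper bounds on $g^*_{\mathsf S}/g^*$ tend to $K/(K+1)$ for $\mathcal A_1$ and to $1/2$ for $\mathcal A_2$.

**Two stations with $K=1$.** Let $B_2=0$ and $\mu_2=1$. Let $x_0,x_1\in[\varepsilon,1/\varepsilon]$ be the entry rates in states $(0,0)$ and $(0,1)$. The stationary weights of $(0,0),(0,1),(1,1),(1,0)$ are

$$1/x_0,\qquad 1,\qquad x_1,\qquad (1+x_1)/\mu_1.$$

As $\mu_1\to\infty$, the gain converges, uniformly in $(x_0,x_1)$, to that of the single station with $K=2$ and the same entry rates. The previous example then gives the ratios $2/3$ and $1/2$.

**More stations.** Fix one of these base systems. Append stations with zero buffers and rate $\mu$ until there are $J$ stations in all. Consider policies that depend only on the base stations.

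Whenever some appended station is occupied, the last occupied one is working. Each appended station works at most a fraction $1/(\varepsilon\mu)$ of the time. Hence all of them are empty with probability at least $1-J/(\varepsilon\mu)$.

The marginal law of the base stations therefore satisfies the base balance equations up to an error $O(1/\mu)$, uniformly over entry rates in $[\varepsilon,1/\varepsilon]$. These rates range over a compact set, and each choice has a unique stationary distribution. So the marginal laws, and with them the gains, converge uniformly to those of the base system as $\mu\to\infty$. This covers all static policies and the two-price policy above. The same ratios are thus approached for every $J\ge2$. ∎
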